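# A Short Proof That Recursive Partitioning Reduces Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract**

A tree-structured vector quantizer can be grown by repeatedly making the halfspace split that most reduces squared error. Nobel (1997) studied trees grown in this way from distributions that converge to an absolutely continuous limit with finite second moment. His main theorem asserts that, under the limit, the cells shrink and the distortion tends to zero.

This paper gives a self-contained proof from two elementary lemmas. The proof covers all admissible splitting rules, axis-parallel or oblique, all rates of tree growth, and stationary ergodic training data.

The assertion about distortion needs a correction. It holds when each cell is represented by its centroid under the limit, as the last step of the published proof assumes. With the training centroids it holds for limits of bounded support, but it is false in general, even for the exponential distribution. Counterexamples and a necessary and sufficient condition are given.

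## 1 Introduction

Greedy growing is a standard way to design a tree-structured vector quantizer. The designer starts from a single cell and at each step divides the cell whose proposed split lowers the distortion most. Nothing in this rule explicitly forces a given cell to be divided, or prevents cells from being long and thin. Nobel [8] showed that the cells nevertheless become small. The purpose of this paper is to give a short proof of his results.

### 1.1 Overview

Suppose that a tree is grown from a distribution $P_n$ close to an absolutely continuous distribution $P$. The argument has three steps.

a. One of the first $m$ trees grown has mean *absolute* error $O(1/\sqrt{\log m})$ under $P_n$.

b. That tree uses fewer than $m$ hyperplanes. Nearby random points with laws $P_n$ and $P$ therefore usually share a cell, and the error is small in $P$-probability.

c. In a partition into convex cells, the points that lie in a long cell and close to its representative have small volume. Hence most points lie in short cells, and later splits cannot lengthen them.

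### 1.2 Relation to Previous Work

The only earlier proof known to us is that of [8]. It uses seven lemmas and seven propositions, together with two imported theorems: a uniform convergence theorem for bracketing classes, and the theorem of [7] that vanishing distortion forces convex cells to shrink. Much of its length comes from carrying *squared* error from $P_n$ to $P$. This requires truncating the trees by depth, excluding lopsided splits, and confining the codewords to a compact set.

Here only the probability of a large error is carried over. Those three arguments and the bracketing theory are then unnecessary. The three-radius truncation in [8, Appendix A] is replaced by one inequality, which the main theorem does not need. No result of [7] or [8] is assumed.

Several ideas are borrowed.

- The harmonic sum in Lemma 1 comes from [8, Lemma 3], where it is credited to an anonymous referee. Bounding diameters through a subtree, and deducing small distortion from small diameters, also follow [8].
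- Dasgupta and Freund [3] relate the gain of a cut at the mean to the mean absolute deviation, and compare that deviation with the variance by truncation. Klusowski and Tian [6] combine quadratic lower bounds on gains across the cells of a regression tree. Lemma 1 and Section 6 use similar calculations.
- Lemma 2 is a quantitative form of the principle in [7]. Its proof is a contraction argument of a familiar kind, for which we claim no priority.
- Step (b) rests on the smallness of boundary neighborhoods, as does Ranga Rao's uniform convergence theorem for convex sets [9].

The counterexamples exploit remote cells of very small mass. Outlying observations also cause the failures of $k$-means studied by Blanchard, Jaffe and Zhivotovskiy [2], in a setting without second moments.

### 1.3 Summary

Sections 2 and 3 fix the notation and the procedure, and Section 4 states the results. The two lemmas are in Section 5. Section 6 treats empirical distortion. The main theorem is proved in Section 7, independently of Section 6, and is applied to ergodic data in Section 8. The appendices contain only the counterexamples.

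## 2 Basic Definitions

All distributions are on $\mathbb{R}^d$ and have finite second moment $M(\mu)=\int\|x\|^2d\mu$. Write $|A|$ for Lebesgue measure and $B(R)$ for the closed ball of radius $R$ about the origin.

A *tree-structured partition* is obtained from $\{\mathbb{R}^d\}$ by finitely many splits. Each split replaces a cell $U$ by $U\cap H$ and $U\cap H^c$, where $H$ is a closed halfspace. The cells are thus convex polytopes, possibly unbounded. A *tree-structured vector quantizer*, or simply a *tree*, is such a partition with a representative vector for each cell. For a tree $T$, let $T[x]$ be the cell containing $x$ and $T(x)$ its representative. Define

$$
D_\mu(T)=\int\|x-T(x)\|^2d\mu,\qquad
D^*_\mu(U)=\inf_{u}\int_U\|x-u\|^2d\mu,\qquad
D^*_\mu(T)=\sum_{U}D^*_\mu(U),
$$

where the sum is over the cells of $T$. When $\mu(U)>0$ the infimum is attained at the *centroid* $\mu(U)^{-1}\int_Ux\,d\mu$. So $D^*_\mu(T)$ is the distortion of the partition of $T$ with $\mu$-centroids as representatives. The subscript is shortened to $n$ when $\mu=P_n$, and omitted when $\mu=P$.

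## 3 The Recursive Growing Procedure

The *gain* from splitting $U$ by $H$ is

$$
\Delta D_\mu(U:H)=D^*_\mu(U)-D^*_\mu(U\cap H)-D^*_\mu(U\cap H^c)\ \ge\ 0 .
$$

A *local splitting rule* $\psi$ proposes a closed halfspace $\psi(U,\mu)$ for each polytope and distribution. Its gain is written $\Delta D_\mu(U:\psi)$.

**Definition:** The rule $\psi$ is *admissible* if its gain is always at least that of every axis-parallel halfspace.

The procedure starts with the single cell $\mathbb{R}^d$. Each iteration selects a cell maximizing $\Delta D_\mu(U:\psi)$, with ties broken arbitrarily, and makes the proposed split. If all gains are zero, the tree is left unchanged. Cells are represented by their $\mu$-centroids. The set of possible outputs after $k$ iterations is $\mathrm{Alg}(\mu,k)$. The successive trees leading to an output form its *trajectory*.

**Remarks:**

a. If $S$ is on the trajectory of $T$, then $T[x]\subseteq S[x]$ for all $x$, and $D_\mu(T)\le D_\mu(S)$.

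b. A split with positive gain leaves positive mass on both sides, so every cell has a centroid. Averaging preserves strict and weak linear inequalities, so each cell contains its centroid. Hence $T[x]=\{x':T(x')=T(x)\}$, as in [8], and

$$
\|x-T(x)\|\le \operatorname{diam}(T[x]). \tag{1}
$$

## 4 Overview of Principal Results

### 4.1 Convergent Distributions

In [8], the notation $P_n\to P$ means that $\int f\,dP_n\to\int f\,dP$ for every $P$-integrable $f$. We keep this notation, but work under the weaker condition

$$
P_n \text{ converges weakly to } P,\quad\text{and}\quad M(P_n)\to M(P)<\infty. \tag{W}
$$

Theorems 1–4 are numbered to match [8], and Theorem 3 is the main one. In each of them $\psi$ is an arbitrary admissible rule.

**Theorem 1** *Assume* (W). *Then $D_n(T_n)\to0$ whenever $T_n\in\mathrm{Alg}(P_n,k_n)$ and $k_n\to\infty$.*

**Theorem 2** *For a fixed distribution $P$, any trees $T_k\in\mathrm{Alg}(P,k)$ satisfy $D(T_k)\to0$.*

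**Theorem 3** *Assume* (W), *with $P$ absolutely continuous. Let $T_n\in\mathrm{Alg}(P_n,k_n)$, where $k_n\to\infty$. Then:*

a. *$D^*(T_n)\to0$.*

b. *For each $\epsilon>0$, $P\{x:\operatorname{diam}(T_n[x])>\epsilon\}\to0$.*

c. *$T_n(x)\to x$ in $P$-probability, and $D(T_n)\to0$ if and only if the functions $\|T_n(\cdot)\|^2$ are uniformly $P$-integrable. In particular, $D(T_n)\to0$ if $P_n\to P$ and $P$ has bounded support.*

**Theorem 4** *Let $X_1,X_2,\ldots$ be stationary and ergodic, with an absolutely continuous marginal $P$ of finite second moment. Let $\hat P_n$ be the empirical distribution of the first $n$ terms, and let $T_n\in\mathrm{Alg}(\hat P_n,k_n)$, where $k_n\to\infty$. With probability one the conclusions of Theorem 3 hold. If $P$ has bounded support, then $D(T_n)\to0$ with probability one.*

### 4.2 The Choice of Representatives

Theorems 3(a) and 4(a) of [8] are printed as $D(T_n)\to0$, with no further condition. The last step of the proof there bounds $\int_U\|x-T_n(x)\|^2dP$ by $\int_U\|x\|^2dP$ on each long cell $U$, by the optimality of the representative. That is valid for the $P$-centroid, but $T_n(x)$ is the $P_n$-centroid. The argument therefore gives $D^*(T_n)\to0$, which is part (a) above.

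We do not prove the unconditional statement with $P_n$-centroids, because it is false.

**Theorem 5** *Let $d=1$, and let $P$ be any absolutely continuous distribution on $[0,\infty)$ with finite second moment and unbounded support. There is a rule $\psi$ that always proposes an optimal split, and hence is admissible, for which the following hold.*

a. *There are $P_n\to P$, $k_n\to\infty$ and $T_n\in\mathrm{Alg}(P_n,k_n)$ with $D(T_n)\to\infty$.*

b. *There is a stationary ergodic process with marginal $P$ such that trees $T_n\in\mathrm{Alg}(\hat P_n,n)$ satisfy $\limsup_nD(T_n)=\infty$ with probability one.*

Thus no tail condition short of bounded support rescues the printed statement. Every other assertion of Theorems 1–4 of [8] is proved here as stated. We do not treat the other distortion measures mentioned without proof in [8, Section 4.2].

## 5 Preliminary Results

The first lemma is the only place where greediness and admissibility enter the proofs of Theorems 1–4. Let $w(m)=\sum_{j=1}^m1/j$.

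**Lemma 1** *Let $\psi$ be admissible, $T\in\mathrm{Alg}(\mu,k)$, and $1\le m\le k$. The trajectory of $T$ contains a tree $S$ with at most $m$ cells such that*

$$
\int\|x-S(x)\|\,d\mu\ \le\ d\sqrt{M(\mu)/w(m)} .
$$

**Proof:** Take a cell $U$ with centroid $c$ and a coordinate $i$, and put $a=\mu(U)^{-1}\int_U|x_i-c_i|\,d\mu$. Cut $U$ at $x_i=c_i$ and represent the two sides by $c\pm ae_i$, where $e_i$ is the $i$th unit vector. Centroids do at least as well as these representatives, so admissibility gives

$$
\Delta D_\mu(U:\psi)\ \ge\ \int_U\Big(|x_i-c_i|^2-\big(|x_i-c_i|-a\big)^2\Big)d\mu\ =\ a^2\mu(U).
$$

Thus $\int_U|x_i-c_i|\,d\mu\le\sqrt{\mu(U)\,\Delta D_\mu(U:\psi)}$. Summing over $i$,

$$
\int_U\|x-c\|\,d\mu\ \le\ d\sqrt{\mu(U)\,\Delta D_\mu(U:\psi)} . \tag{2}
$$

Let $S_j$ be the tree before iteration $j$, and let $g_j$ be the largest gain among its cells, of which there are at most $j$. Iteration $j$ lowers the distortion by $g_j$, so $g_1+\cdots+g_m\le D_\mu(S_1)\le M(\mu)$. Hence $jg_j\le M(\mu)/w(m)$ for some $j\le m$. For this $j$, (2) and the Cauchy–Schwarz inequality yield

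$$
\int\|x-S_j(x)\|\,d\mu\ \le\ d\sqrt{g_j}\,\sum_U\sqrt{\mu(U)}\ \le\ d\sqrt{jg_j}\ \le\ d\sqrt{M(\mu)/w(m)} .\qquad\square
$$

The second lemma involves no distribution.

**Lemma 2** *Let $S$ be a tree in which each cell contains its representative. For $R>0$ and $0<\delta\le\epsilon$, the set*

$$
A=\{x\in B(R):\ \operatorname{diam}(S[x])>\epsilon,\ \ \|x-S(x)\|<\delta\}
$$

*satisfies $|A|\le 2^{d+3}(\delta/\epsilon)\,|B(R+\epsilon)|$.*

**Proof:** A cell $U$ of diameter greater than $\epsilon$ contains a point farther than $\epsilon/2$ from its representative $c_U$. By convexity it contains a point $y_U$ with $\|y_U-c_U\|=\epsilon/2$. For $0\le t\le1/2$, move every $x\in A\cap U$ to

$$
z=(1-t)x+ty_U ,
$$

and let $A_t$ be the resulting image of $A$. Each point stays in its own cell and moves by at most $\epsilon$. Therefore $A_t\subseteq B(R+\epsilon)$ and $|A_t|=(1-t)^d|A|\ge2^{-d}|A|$.

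Since $z-S(z)=(1-t)(x-c_U)+t(y_U-c_U)$, every $z\in A_t$ satisfies

$$
t\epsilon/2-\delta\ <\ \|z-S(z)\|\ <\ t\epsilon/2+\delta .
$$

So the sets $A_t$ are disjoint as $t$ runs through the multiples of $4\delta/\epsilon$ in $[0,1/2]$. There are at least $\epsilon/(8\delta)$ such multiples, whence $\frac{\epsilon}{8\delta}\,2^{-d}|A|\le|B(R+\epsilon)|$. $\square$

## 6 Convergence of Empirical Distortions

**Proof of Theorems 1 and 2:** Let $T\in\mathrm{Alg}(\mu,k)$, and take $S$ from Lemma 1 with $m=k$. The representatives are $\mu$-centroids, so $\int(x-S(x))\cdot S(x)\,d\mu=0$. Treating $B(R)$ and its complement separately,

$$
D_\mu(S)=\int(x-S(x))\cdot x\,d\mu\ \le\ R\int\|x-S(x)\|\,d\mu+\frac12D_\mu(S)+\frac12\int_{\|x\|>R}\|x\|^2d\mu .
$$

As $D_\mu(T)\le D_\mu(S)$, it follows that

$$
D_\mu(T)\ \le\ 2Rd\sqrt{M(\mu)/w(k)}+\int_{\|x\|>R}\|x\|^2d\mu .
$$

Apply this with $\mu=P_n$, $k=k_n$, and any $R$ such that $P\{\|x\|=R\}=0$. By (W),

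$$
\limsup_nD_n(T_n)\le\int_{\|x\|>R}\|x\|^2dP .
$$

Letting $R\to\infty$ proves Theorem 1. Theorem 2 is the case $P_n=P$. $\square$

## 7 Asymptotic Distortion for Convergent Distributions

Two textbook facts are used. First, weak convergence provides random vectors $Y_n\sim P_n$ and $Y\sim P$ on one probability space with $Y_n\to Y$ almost surely (Skorokhod's representation [1, Theorem 6.7]). Second, for absolutely continuous $P$,

$$
\omega(v)=\sup\{P(E):|E|\le v\}\ \to\ 0\quad\text{as } v\to0 .
$$

**Proof of Theorem 3:** We begin with (b). Fix $R>0$, $0<\delta\le\epsilon$, and an integer $m\ge1$. For $n$ so large that $k_n\ge m$, let $S_n$ be the tree that Lemma 1 selects from the trajectory of $T_n$. Let $A_n$ be the set of Lemma 2 for $S_n$.

Let $N_n$ consist of the points of $B(R)$ at distance at most $\delta/(2m)$ from one of the splitting hyperplanes of $S_n$. There are fewer than $m$ hyperplanes, so $|N_n|\le\delta(2R)^{d-1}$. With Lemma 2 this gives

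$$
|A_n\cup N_n|\le C\delta ,
$$

where $C$ depends only on $d$, $R$ and $\epsilon$.

Suppose that

$$
\|Y\|\le R,\qquad Y\notin A_n\cup N_n,\qquad \|Y_n-Y\|\le\frac{\delta}{2m},\qquad \|Y_n-S_n(Y_n)\|<\frac\delta2 . \tag{3}
$$

No splitting hyperplane of $S_n$ then meets the segment from $Y$ to $Y_n$. Hence $S_n(Y)=S_n(Y_n)$ and $\|Y-S_n(Y)\|<\delta$. As $Y\notin A_n$, it follows that

$$
\operatorname{diam}(T_n[Y])\le\operatorname{diam}(S_n[Y])\le\epsilon .
$$

The third condition in (3) fails with probability tending to zero, and the fourth is controlled by Markov's inequality and Lemma 1. The union bound gives

$$
\limsup_{n}P\{x:\operatorname{diam}(T_n[x])>\epsilon\}\ \le\ P\{\|x\|>R\}+\omega(C\delta)+\frac{2d}{\delta}\sqrt{\frac{M(P)}{w(m)}} .
$$

Let $m\to\infty$, then $\delta\to0$, then $R\to\infty$. This proves (b).

For (a), let $L_n$ be the union of the cells of $T_n$ with diameter greater than $\epsilon$. Represent these cells by the origin, and every other cell by one of its points. This shows that

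$$
D^*(T_n)\le\epsilon^2+\int_{L_n}\|x\|^2dP .
$$

By (b), $P(L_n)\to0$, so the integral tends to zero. As $\epsilon$ is arbitrary, (a) follows.

For (c), convergence in probability follows from (b) and (1). The equivalence is then Vitali's theorem: a sequence in $L^2(P)$ that converges in probability converges in $L^2(P)$ exactly when its squared norms are uniformly integrable.

Finally, let $P_n\to P$ with $P(B(R))=1$. Then all but finitely many $P_n$ are carried by one ball. Otherwise there would be $n_1<n_2<\cdots$ with $p_j=P_{n_j}\{\|x\|>R+j\}>0$. The everywhere finite function $\sum_jp_j^{-1}I\{\|x\|>R+j\}$ would have integral zero under $P$ and at least one under each $P_{n_j}$, a contradiction. So the representatives are uniformly bounded, and $D(T_n)\to0$. $\square$

## 8 Large Sample Performance

**Proof of Theorem 4:** Apply the ergodic theorem to $\|x\|^2$ and to the indicators of the countably many orthants $\{x:x_i\le q_i\text{ for all }i\}$, $q\in\mathbb{Q}^d$. On an event of probability one all these averages converge to their $P$-integrals, so $\hat P_n$ satisfies (W). Theorem 3 applies at each point of this event, whatever trees $T_n$ are chosen. If $P$ is carried by a ball, then almost surely all observations, and hence all representatives, lie in that ball. Part (c) then gives $D(T_n)\to0$. $\square$

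## Appendix A: Proof of Theorem 5(a)

**The rule.** Let $U$ be an interval and $\mu$ a distribution. If no split has positive gain, $\psi(U,\mu)$ is arbitrary. Otherwise take an optimal two-point codebook for $\mu$ restricted to $U$; one exists because the second moment is finite [5, Theorem 4.12]. Cutting at its midpoint $t_0$ maximizes the gain. Slide this cut to the left across any empty gap: set

$$
t=\inf\{s\le t_0:\mu(U\cap(s,t_0])=0\},\qquad \psi(U,\mu)=(-\infty,t].
$$

The gain is unchanged, so this split is optimal. Every cut $t$ made by the procedure has two properties, where $c_-<c_+$ are the centroids of the new cells.

(i) $\mu(U\cap(t-\eta,t])>0$ for every $\eta>0$.

(ii) Up to $\mu$-null sets, the left cell lies in $(-\infty,(c_-+c_+)/2]$ and the right cell lies in $[(c_-+c_+)/2,\infty)$.

Property (i) follows from the definition of $t$. If (ii) failed, cutting at $(c_-+c_+)/2$ with the same representatives would strictly lower the distortion, contradicting optimality.

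**The gaps.** Choose $a_1$ with $P([0,a_1])>0$. Given $a_i$, choose $b_i>2a_i+1$ so that, with $G_i=(a_i,b_i)$,

$$
P([b_i,b_i+1])>0\qquad\text{and}\qquad\int_{G_i}(b_i-x)^2dP\ \ge\ i, \tag{4}
$$

and put $a_{i+1}=b_i+1$. This is possible because the support is unbounded and the integral tends to infinity with $b_i$. By (4), any tree with $T(x)\ge b_i$ throughout $G_i$ has $D(T)\ge i$.

**Proof of Theorem 5(a):** Let $P_n$ be $P$ conditioned on $[0,a_n]\cup[b_n,b_n+1]$. Since $a_n\to\infty$, dominated convergence gives $P_n\to P$. Fix $n$ large enough that the mean of $P_n$ is at most $2a_n$, and write $a=a_n$, $b=b_n$.

Run the procedure on $P_n$ indefinitely. By Theorem 2 the interval $[b,b+1]$ cannot stay within one cell forever, so there is a first cut $t>a$. By (i), $t>b$. All earlier cuts are at most $a$, so the cell being split is $U=(s,\infty)$ with $-\infty\le s\le a$. In particular $G_n\subseteq U$.

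We claim that $P_n(U\cap[0,a])=0$. Suppose not. Then the centroid of $U$ is at most $2a$. If $U=\mathbb{R}$, this holds by the choice of $n$. Otherwise it follows from (ii) for the split that created $U$, since the left cell of that split has a nonnegative centroid. For the cut at $t$ we therefore have $c_-\le2a$ and $c_+\le b+1$, so that

$$
(c_-+c_+)/2\ \le\ (2a+b+1)/2\ <\ b .
$$

By (i), however, the left cell has positive mass in $(b,t]$. This contradicts (ii) and proves the claim.

Thus all the $P_n$-mass of $U$ lies in $[b,b+1]$. Every later tree has $T(x)\ge b$ on $U\supseteq G_n$, and so $D(T)\ge n$. Choose $k_n\ge n$ beyond this stage. Then $D(T_n)\ge n$ for all large $n$. $\square$

## Appendix B: Proof of Theorem 5(b)

Keep the rule and the gaps of Appendix A. Set $r(x)=2^{-i}P([b_i,b_i+1])$ for $x\in G_i$, and $r(x)=1$ outside the gaps. Let $\nu$ be the probability measure proportional to $r\,dP$.

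Define a Markov chain with $X_1\sim P$ as follows. From state $x$ it moves, with probability $r(x)$, to an independent draw from $\nu$; otherwise it stays at $x$. The law of $X_2$ is $(1-r)\,dP+r\,dP=dP$, so the chain is stationary. An invariant set of positive $P$-measure must have $\nu$-measure one, and hence $P$-measure one, because $r>0$. So the chain is ergodic (see [4, Chapter 5] for this criterion).

Let $n_i$ be the first time that the chain exceeds $a_i$. Almost surely these times are finite and tend to infinity. The value $X_{n_i}$ is either $X_1$ or the first draw from $\nu$ that exceeds $a_i$. Therefore

$$
\Pr\{X_{n_i}\in G_i\}\ \le\ P(G_i)+\frac{\nu(G_i)}{\nu((a_i,\infty))}\ \le\ P(G_i)+2^{-i}.
$$

The gaps are disjoint, so these bounds are summable. By the Borel–Cantelli lemma, almost surely $X_{n_i}\ge b_i$ for all large $i$, while all earlier observations are at most $a_i$.

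A cell containing two distinct sample values has positive gain. Hence each cell of $T_n\in\mathrm{Alg}(\hat P_n,n)$ contains exactly one distinct sample value. By (i) every cut is at a sample value, and no cut is at the largest one. For large $i$, the rightmost cell of $T_{n_i}$ therefore contains $G_i$ and is represented by $X_{n_i}\ge b_i$. By (4), $D(T_{n_i})\ge i$. $\square$
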